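# The simulation cost of a confidence distribution: Optimal likelihood-free calibration in analytic models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Approximate confidence distribution computing (ACC) has been justified by limit theorems or by assuming a pivot. We ask how nearly exact a likelihood-free confidence distribution can be without a pivot, and at what cost. The data are \(n\) IID observations, the parameter has fixed dimension \(p\), and the summary statistic is a histogram. Its cell probabilities are unknown, positive and analytic, and they stably identify the parameter. For large \(n\) and \(\log n\le\omega\le cn\), a randomized, weighted form of ACC has coverage error at most \(e^{-\omega}\) using \(C\omega^2\exp(C\omega^2/n)\) simulated data sets. It retains nearly all the information in the summary. With nuisance parameters and \(B\ge n^{1+\sigma}\) simulated data sets, for fixed \(\sigma>0\), the minimax coverage error of root-\(n\) accurate confidence limits is \(\exp\{-\Theta(\min(\sqrt{n\log B},n))\}\). Finally, a design that ignores the observed data needs at least order \(\omega^p\) simulated data sets to guarantee error \(e^{-\omega}\), whereas a data-dependent proposal needs only order \(\omega^2\) when \(\log n\le\omega\le\sqrt n\).

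**KEY WORDS:** Confidence distribution; Approximate Bayesian computing; Coverage error; Nuisance parameters; Minimax rate.

## 1. Introduction

Likelihood-free methods draw inference from models that can be simulated but whose likelihoods cannot be evaluated. Thornton and Xie (2017) proposed approximate confidence distribution computing (ACC). It replaces the prior of approximate Bayesian computing (ABC) with a data-dependent proposal \(r_n\), and judges the output by its frequentist coverage. They argue that the output can be calibrated without a sufficient statistic, and that letting the data choose \(r_n\) saves simulations. The first claim rests on a limit theorem or on a pivot, and the second on examples.

Two questions remain. Without a pivot, how close to exact can one get with \(n\) observations and \(B\) simulated data sets? And is a data-dependent proposal necessary, or could a better data-free design do as well? For the analytic IID models defined below, we prove three results.

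1. Every polynomial order of accuracy \(n^{-k}\) is attainable with \(O(\log^2 n)\) simulated data sets, and error \(e^{-\sqrt n}\) with \(O(n)\) of them (Theorem 1).
2. With nuisance parameters and \(B\ge n^{1+\sigma}\), the best worst-case error is \(\exp\{-\Theta(\min(\sqrt{n\log B},n))\}\) (Corollary 2). Matching the calibration available with a known likelihood therefore takes exponentially many simulations.
3. Data-free designs need a power of \(\log(1/\text{error})\) that grows with \(p\). Data-dependent designs do not, for errors between \(e^{-\sqrt n}\) and \(1/n\) (Theorem 4).

### 1.1 Confidence Distributions and Simulation Budgets

A sample-dependent distribution function \(H\) is a confidence distribution (CD) for a scalar \(\psi\) if \(H(\psi_0)\) is uniform at the true value \(\psi_0\); see Xie and Singh (2013). We call
\[
\sup_{0<\alpha<1}|P\{H(\psi_0)\le\alpha\}-\alpha|
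\]
the calibration error of \(H\). All probabilities include the Monte Carlo randomness.

Let \(\mathcal P\subset\mathbb R^p\) be compact with nonempty interior. For \(A\ge1\), let \(\mathcal P_A\) be the set of real points at distance less than \(1/A\) from \(\mathcal P\). We observe \(n\) IID draws from \(M_{\theta_0}\), where \(\theta_0\in\mathcal P\), and can simulate from \(M_\theta\) for \(\theta\in\mathcal P_A\). The summary \(S_n\) counts the observations in each of \(d+1\) fixed cells, and need not be sufficient.

Write \(\mu(\theta)=(\mu_0(\theta),\dots,\mu_d(\theta))\) for the cell probabilities. The class \(\mathcal M(A)\) consists of the models satisfying the following assumptions.

1. \(\mu\) extends holomorphically to the complex points at distance less than \(1/A\) from \(\mathcal P\), with \(|\mu|\le A\).
2. \(\mu_j\ge1/A\) on \(\mathcal P_A\) for every \(j\).
3. \(|\mu(\theta)-\mu(\theta')|\ge|\theta-\theta'|/A\) on \(\mathcal P_A\).

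The user knows \(A\) but not \(\mu\). The information per observation in the summary is \(I_S=\sum_j\nabla\mu_j\nabla\mu_j^T/\mu_j\).

**Definition 1:** A procedure has *budget* \(B\) if it simulates at most \(nB\) observations. Each simulation uses fresh, hidden randomness. Its parameter value may depend on the data, on earlier simulations and on auxiliary randomness. The design is *data-free* if the number and locations of the simulations are chosen without the observed data.

### 1.2 Weighted ACC

Our algorithm modifies ACC so that it constructs a pivot. It draws parameter values from a data-dependent \(r_n\) and compares simulated with observed summaries. It then assigns signed weights, which undo in expectation the noise in both summaries and the effect of \(r_n\). One draw from the smoothed weighted sample gives a statistic \(T\) that follows a location model with known error law, up to total variation error \(e^{-\omega}\). A CD is read off from this location model.

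### 1.3 Related Work

First-order validity is known for ABC (Frazier et al., 2018; Li and Fearnhead, 2018) and ACC (Thornton et al., 2022). The implicit bootstrap of Orso et al. (2024) has error \(o(n^{-1/2})\), and is exact under a pivotal structure. Bootstrap iteration reaches any fixed polynomial order in smooth problems (Beran, 1987; Hall and Martin, 1988), but nests its simulations. Chang and Hall (2015) and He et al. (2026) study the cost of the first refinements.

Maximizing over nuisance parameters aims at conservative coverage (Dufour, 2006). Zhao (2026) finds the simulation cost of certifying a critical value for a fixed statistic, and shows that adapting to earlier simulations can help. Our criterion counts errors in both directions, and Theorem 4 concerns adaptation to the observed data. To our knowledge, the joint rate in \(n\) and \(B\) is new.

The closest technical work is Lou et al. (2024, 2025), who transform one known model into another by correcting a signed kernel. We use that device, and the function \(q\) in our proof is a version of their transformation of a Gaussian mean. Here the transformation is unknown and is accessible only by simulation.

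We also borrow unbiased estimation by imaginary Gaussian noise (Stefanski, 1989), deconvolution kernels (Stefanski and Carroll, 1990) and the Gaussian-windowed sinc kernel (Schmeisser and Stenger, 2007). Jacobian weights appear in generalized fiducial inference (Hannig et al., 2016). Analyticity of power functions as an obstacle to similar tests is a theme of Linnik (1968).

### 1.4 Notation and Outline

We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm, \(\langle y\rangle=1+|y|\), and \(e_l\) for the coordinate vectors. The vectors \(G\) and \(W\) are independent standard normal. Positive constants \(c,C\) may change from line to line. They never depend on \(n\), \(B\), \(\omega\), \(\theta_0\) or the particular model, but they may depend on \(p\).

Section 2 gives the algorithm and its guarantee. Section 3 gives the lower bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

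## 2. Establishing Frequentist Guarantees without a Pivot

We first define the error law. Fix \(0<\gamma\le1/4\) and put \(m=p+3\). Let \(\phi\) be a real, spherically symmetric function with \(\int\phi^2=1\) whose Fourier transform is smooth and compactly supported. Let \(\zeta\) be the sum of two independent vectors, one with density \(\phi^2\) and one with density proportional to \(\langle y\rangle^{-m}\). Let \(\rho\) be the density of
\[
\sqrt{1+\gamma}\,G+\gamma\zeta .
\]
This law is known and spherically symmetric. As \(\gamma\to0\) it tends to \(N(0,I)\) in total variation, and its covariance tends to \(I\).

**THEOREM 1:** Fix \(\delta>0\) and a sufficiently small \(\gamma\). There are \(c,C,n_0\), depending only on \(\mathcal P,d,A,\delta,\gamma\), with the following property. For \(n\ge n_0\) and \(\log n\le\omega\le cn\), an algorithm with budget
\[
C\omega^2\exp(C\omega^2/n)
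\]
returns a vector \(T\) and a positive definite matrix \(\Gamma\) such that, for every \(M\in\mathcal M(A)\) and \(\theta_0\in\mathcal P\):

(a) the law of \((\Gamma,\Gamma^{-1}(T-\theta_0))\) is within \(e^{-\omega}\), in total variation, of the product of the law of \(\Gamma\) and \(\rho\);

(b) \(\|n\Gamma^2-I_S(\theta_0)^{-1}\|\le\delta\) with probability at least \(1-e^{-\omega}\).

Spherical symmetry gives the next statement immediately.

**Corollary 1:** Let \(F_\rho\) be the distribution function of one coordinate of \(\rho\). Under the conditions of Theorem 1, for every \(a\ne0\),
\[
H_a(t)=F_\rho\{(t-a^TT)/|\Gamma a|\}
\]
has calibration error at most \(e^{-\omega}\) for \(a^T\theta\).

Thus the single distribution of \(T-\Gamma\xi\), with \(\xi\sim\rho\), is calibrated for every linear function of \(\theta\). Part (b) says that it is nearly efficient for the summary.

**Example 1:** Consider the Cauchy location-scale model on a compact parameter set with positive scale, with cells cut at \(-1\) and \(1\). The cell probabilities are analytic and determine the parameter smoothly. Assumptions 1–3 therefore hold for large \(A\).

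**Example 2:** Consider independent runs of a finite-state Markov jump process, each observed at a fixed time. A birth-death-mutation process with a population cap is one case. The cell probabilities are sums of entries of a matrix exponential, so they are entire functions of the rates. Assumptions 2 and 3 are then conditions on the choice of cells.

### 2.1 From Counts to Gaussian Readings

**LEMMA 1:** For every \(\tau\ge1\) there is a Markov kernel that maps Poisson\((\lambda)\) to within \(Ce^{-c\tau^2}\) of \(N(\lambda,\tau^2)\) in total variation, simultaneously for all \(0\le\lambda\le\tau^2/(1+\gamma/2)\). The constants depend only on \(\gamma\).

The algorithm uses two small constants, \(r\) and \(\epsilon_0\), fixed in the proof. It uses the data only through \(S_n\), since a random ordering of the counted cell labels is an IID sample. If a step cannot be carried out, it returns a default value.

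**[Step 1]** Simulate one data set at each point \(\theta\) of an \(\epsilon_0\)-net of \(\mathcal P\), and at each \(\theta+\epsilon_0e_l\). Let \(\tilde\theta\) be the net point whose cell frequencies \(\tilde\mu\) are closest to those of the first \(\lceil\gamma n\rceil\) observations. Let \(\tilde D\) be the matrix of difference quotients at \(\tilde\theta\). Put
\[
\tilde\Sigma=\operatorname{diag}(\tilde\mu),\quad \tilde I=\tilde D^T\tilde\Sigma^{-1}\tilde D,\quad n_1=(1-2\gamma)n,\quad \Gamma=\{(1+\gamma)\tilde I^{-1}/n_1\}^{1/2}.
\]

**[Step 2]** To process a data set, keep a Poisson\((n_1)\) number of its observations. Apply Lemma 1 to the \(j\)th cell count with \(\tau^2=(1+\gamma)n_1\tilde\mu_j\), obtaining a vector \(\Xi\). The *reading* of the data set is
\[
\Gamma^{-1}\tilde I^{-1}\tilde D^T\tilde\Sigma^{-1}(\Xi/n_1-\tilde\mu).
\]
Let \(Z\) be the reading of the observations not used in Step 1.

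We now use the coordinates \(\theta=\tilde\theta+\Gamma u\), and write \(u_0\) for the true value. A reading simulated at \(u\) is very nearly \(N(\nu(u),I)\), for the unknown function
\[
\nu(u)=\Gamma^{-1}\tilde I^{-1}\tilde D^T\tilde\Sigma^{-1}\{\mu(\tilde\theta+\Gamma u)-\tilde\mu\}. \tag{1}
\]

### 2.2 Selecting \(r_n\) and the Weights

Put \(R_0=r\sqrt n\). For large constants \(L_0\) and \(C_1\), define
\[
L=\max(L_0,\omega/R_0),\quad R=\omega/L,\quad s^2=L/R,\quad J=\lceil\omega\rceil,\quad N=\lceil\omega e^{C_1L^2}\rceil .
\]
Let \(\beta\) be a smooth probability density with compact support in \((1,2)\), and set
\[
\kappa(x)=e^{-s^2x^2/2}\int\frac{\sin(tLx)}{\pi x}\beta(t)\,dt,\qquad k(x)=\prod_{l=1}^p\kappa(x_l),\qquad k_v(x)=Ek(x+i\sqrt v\,W).
\]

**LEMMA 2:** Suppose \(L\ge1\) and \(s^2\le1/4\).

(a) For real \(x\), \(0\le v\le2\) and each \(j\ge0\), \(k_v(x)\) is real and \(|k_v(x)|\le e^{C_jL^2}\langle x\rangle^{-j}\). The same bound holds for \(\kappa'\). For \(v\le1\), \(Ek_{1+v}(x+\sqrt v\,G)=k_1(x)\).

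(b) Let \(F\) be holomorphic near the polydisc \(\{\max_l|x_l|\le R\}\) and bounded by one on it. For complex \(z\) with \(|z|\le R/20\),
\[
\Big|\int_{[-R,R]^p}k(x-z)F(x)\,dx-F(z)\Big|\le Ce^{-\omega/3}.
\]

Below, each occurrence of \(Y(u)\) is the average of \(J\) fresh readings at \(u\).

**[Step 3]** Start at \(u=0\). Repeat \(J\) times: replace \(u\) by the projection of \(u+Z-Y(u)\) onto \(\{|u|\le4R_0\}\). Call the result \(\hat u\), and let
\[
r_n(u)\propto\langle u-\hat u\rangle^{-p-1}\quad\text{on }\ \mathcal U=\{u\in\mathbb R^p:|u-\hat u|\le2pR\}.
\]

**[Step 4]** Draw \(u\sim r_n\). Independently draw \(t_1,\dots,t_p\) from the density \(g(t)\propto\langle t\rangle^{-2}\) on \([-R,R]\). Let \(\hat D\) have columns \(-\kappa'(t_l)\{Y(u+t_le_l)-Z\}/g(t_l)\), and put
\[
w=k_{1+1/J}\{Y(u)-Z\}\,\det\hat D\,/\,r_n(u).
\]
Repeat to obtain \(N\) pairs \((u_i,w_i)\).

**[Step 5]** Form
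\[
\hat q(y)=\rho(y-\hat u)+\frac1N\sum_{i=1}^Nw_i\{\rho(y-u_i)-\rho(y-\hat u)\}.
\]
Draw \(V\) from the density proportional to the positive part \(\hat q_+\), and return \(T=\tilde\theta+\Gamma V\).

Step 5 needs no further simulation from the model.

**THEOREM 2:** Let \(\nu\) be holomorphic on \(\{u\in\mathbb C^p:|u|<10pR_0\}\) and real at real points, with
\[
\|D\nu-I\|\le\gamma/10,\qquad|\nu(0)|\le R_0,\qquad|u_0|\le R_0. \tag{2}
\]
Suppose that \(Z\sim N(\nu(u_0),I)\) and that readings at \(u\) are exactly \(N(\nu(u),I)\). There are \(L_0,C_1,c,C\), depending only on \(p\) and \(\gamma\), such that the following holds whenever \(R_0\ge C\) and \(\log R_0\le\omega\le cR_0^2\). Steps 3–5 use at most \(C\omega^2\exp(C\omega^2/R_0^2)\) readings, and the law of \(V-u_0\) is within \(Ce^{-\omega/10}\) of \(\rho\) in total variation.

The same \(Z\) chooses the proposal and enters the weights. The bound accounts for this double use of the data.

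## 3. Limits on Likelihood-Free Calibration

In this section an observation is identified with its cell label, and \(A\ge2\). Fix \(\alpha\in(0,1)\) and \(K>0\). An upper confidence limit \(U\) for the first coordinate \(\theta_1\) is *accurate* on a set of models if
\[
P_{M,\theta}(|U-\theta_1|\le K/\sqrt n)\ge1/2
\]
for all those models and all \(\theta\in\mathcal P\). This excludes limits that achieve exact coverage by ignoring the data. The *coverage error* \(\Delta\) is the supremum of \(|P_{M,\theta}(\theta_1\le U)-\alpha|\) over the same range.

The lower bounds hold near every model. Given \(M\in\mathcal M(A/2)\), let \(\mathcal N(M)\) consist of the models
\[
M^b_\theta=M_{\theta+b(\theta)e_1},
\]
where \(b\) is entire and real on \(\mathbb R^p\), \(|\nabla b|\le1/2\) on \(\mathbb R^p\), and \(|b|\le n^{-1/2}\) on the complex \(1/A\)-neighborhood of \(\mathcal P\). For \(n\ge4A^2\), Assumptions 1–3 give \(\mathcal N(M)\subset\mathcal M(A)\).

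### 3.1 The Optimal Coverage Error

**THEOREM 3:** Let \(p\ge2\), let \(n\) be large, and let \(U\) be accurate on \(\mathcal N(M)\) with coverage error \(\Delta\) there.

(a) If \(U\) has budget \(B\), where \(2\le B\le e^n\), then \(\Delta\ge\exp(-C\sqrt{n\log B})\).

(b) If the cell probabilities of \(M\) are affine, then \(\Delta\ge e^{-Cn}\) for every budget, even if the procedure is told which model holds.

If \(d\ge p\) and \(A\) is large, \(\mathcal M(A/2)\) contains an affine model: add a small injective linear function of \(\theta\), with coordinates summing to zero, to the uniform probabilities.

**Corollary 2:** Let \(2\le p\le d\) and \(\sigma>0\). Take \(A\), and then \(K\), sufficiently large. Let \(\Delta^*(n,B)\) be the infimum of the coverage error on \(\mathcal M(A)\) over accurate limits with budget \(B\). For large \(n\) and all \(B\ge n^{1+\sigma}\),
\[
c\min\{\sqrt{n\log B},\,n\}\le\log\frac1{\Delta^*(n,B)}\le C\min\{\sqrt{n\log B},\,n\}.
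\]

The rate has a simple explanation. An analytic model can contain a ripple of frequency \(\Omega\) and amplitude \(e^{-c\Omega}\) along a nuisance direction. Sampling noise damps any correction at that frequency by about \(e^{-c\Omega^2/n}\), while \(B\) simulations amplify it by at most about \(\sqrt B\). Ripples with \(\Omega\gg\sqrt{n\log B}\) therefore go uncorrected.

### 3.2 The Need for a Data-Dependent Proposal

**THEOREM 4:** Let \(p\ge1\) and let \(n\) be large.

(a) If \(U\) is accurate on \(\mathcal N(M)\) and has a data-free design with budget \(B\ge1\), then its coverage error there is at least \(\exp(-CB^{1/p})\).

(b) The conclusions of Theorem 1 are attainable, over the same range of \(\omega\), by a data-free design with budget \(C\omega^{p+2}\exp(C\omega^2/n)\).

For \(\log n\le\omega\le\sqrt n\), the data-free cost of error \(e^{-\omega}\) thus lies between orders \(\omega^p\) and \(\omega^{p+2}\). With a data-dependent proposal it is \(O(\omega^2)\), which is of strictly smaller order for \(p\ge3\). Part (a) covers rejection ABC with any fixed prior and any post-processing, as well as methods trained on a simulation library before the data are seen.

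## 4. Discussion

In analytic IID models, neither sufficiency nor a pivot is needed for a nearly efficient CD whose error is smaller than every power of \(n\). Lack of a likelihood nevertheless has a cost. With nuisance parameters and a budget \(n^k\), \(k>1\), the best exponent is of order \(\sqrt{n\log n}\), against \(n\) when the model is known.

These results concern rates. The constants are not optimized, the net in Step 1 grows exponentially with \(p\), and we make no claim about performance at moderate sample sizes. The procedure is randomized, and its coverage is averaged over that randomization. The lower bounds count overcoverage as error, so they do not limit methods that seek only conservative coverage. We have not determined the optimal error for \(B\le n\), or treated dependent data such as a single genealogy.

## Appendix

We use two elementary facts. First, \(P(|G|>x)\le Ce^{-x^2/4}\). Second, if \(\int f=1\), then
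\[
\int\Big|\frac{f_+}{\int f_+}-f\Big|\le2\int f_- . \tag{3}
\]

**Proof of Lemma 1.** Let \(He_j\) be the probabilists' Hermite polynomials, \(\varphi_\tau\) the \(N(0,\tau^2)\) density, and \(P_\lambda(j)\) the Poisson probabilities. Define
\[
Q(y\mid j)=\varphi_\tau(y)\,\tau^{-j}He_j(\tau+y/\tau).
\]
The generating function \(\sum_jHe_j(x)t^j/j!=e^{xt-t^2/2}\) gives
\[
\int Q(y\mid j)\,dy=1,\qquad\sum_jP_\lambda(j)Q(y\mid j)=\varphi_\tau(y-\lambda).
\]
Use the normalized positive part of \(Q\) as the kernel. By (3), it suffices to bound \(\sum_jP_\lambda(j)b_j\), where \(b_j=\int Q(y\mid j)_-\,dy\).

The polynomial \(He_j\) is positive beyond \(2\sqrt j\). Cramér's inequality states that \(|He_j(x)|\le1.09\sqrt{j!}\,e^{x^2/4}\) for real \(x\) (Abramowitz and Stegun, 1964, 22.14.17). Completing the square,
\[
b_j\le1.09\frac{\sqrt{j!}}{\tau^j}\int_{-\infty}^{2\sqrt j}\varphi_1(x-\tau)e^{x^2/4}dx\le2P_{\tau^2}(j)^{-1/2}e^{-(\tau-\sqrt j)_+^2}.
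\]
For \(j=v^2\tau^2\le\tau^2\), Stirling's formula gives \(b_j\le C\tau\exp\{\tau^2\Psi(v)\}\), where
\[
\Psi(v)=v^2\log v+(1-v^2)/2-(1-v)^2 .
\]
Here \(\Psi(1)=0\), and \(\Psi'(v)=2(v\log v+1-v)>0\) on \((0,1)\).

Fix \(v_0\) with \((1+\gamma/2)^{-1}<v_0^2<1\). For \(j\le v_0^2\tau^2\) we have \(b_j\le Ce^{-c\tau^2}\). For larger \(j\), Chernoff's bound gives \(P_\lambda(j)\le e^{-cj}\). This handles \(v_0^2\tau^2<j\le\tau^2\), where \(b_j\le C\tau\). For \(j>\tau^2\) we have \(P_\lambda(j)\le P_{\tau^2}(j)\), so \(P_\lambda(j)b_j\le2e^{-cj/2}\). Summing proves the lemma. ∎

**Proof of Lemma 2.** (a) Since \(|\sin z/z|\le e^{|\operatorname{Im}z|}\), for real \(x\) and \(y\) we have
\[
|k(x+iy)|\le(CL)^p\exp\{2\sqrt p\,L|y|+s^2|y|^2/2-s^2|x|^2/2\}. \tag{4}
\]
Hence all the expectations exist. Symmetry of \(W\) shows that \(k_v\) is real. The law of \(G+iW\) is invariant under multiplication by \(e^{it}\), so the mean value property gives \(Ek_{1+v}(x+\sqrt v\,G)=k_1(x)\).

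Put \(\chi(\xi)=\int_{|\xi|}^\infty\beta\), a smooth function supported in \([-2,2]\), and \(\lambda=(1-vs^2)^{-1}\in[1,2]\). A Gaussian integration in one coordinate gives
\[
E\kappa(x+i\sqrt v\,W_1)=\frac{\sqrt\lambda}{2\pi}e^{-\lambda s^2x^2/2}\int\chi(\xi/L)\,e^{\lambda v\xi^2/2+i\lambda\xi x}\,d\xi .
\]
Integrating by parts \(j\) times proves the bound on \(k_v\). Differentiating in \(x\) first, at \(v=0\), proves the bound on \(\kappa'\).

(b) Let \(p=1\) and \(\ell\in[L,2L]\). Let \(\mathcal C_+\) and \(\mathcal C_-\) be the upper and lower semicircles from \(-R\) to \(R\). Put \(F_z(x)=F(x)e^{-s^2(x-z)^2/2}\). Move the integral to \(\mathcal C_-\), split the sine into exponentials, and move the first exponential to \(\mathcal C_+\). The residue at \(z\) gives
\[
\int_{-R}^R\frac{\sin\ell(x-z)}{\pi(x-z)}F_z(x)\,dx-F(z)=\frac1{2\pi i}\sum_\pm\pm\int_{\mathcal C_\pm}\frac{e^{\pm i\ell(x-z)}F_z(x)}{x-z}\,dx .
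\]
For \(x\in\mathcal C_\pm\) and \(t=|\operatorname{Im}x|/R\),
\[
\operatorname{Re}(\pm i\ell x-s^2x^2/2)\le-\omega(t+\tfrac12-t^2)\le-\omega/2 .
\]
Replacing \(x\) by \(x-z\) changes this exponent by at most \(\omega(1/10+1/20+1/800)<\omega/6\). The error is therefore at most \(2e^{-\omega/3}\), and averaging over \(\ell\) proves the case \(p=1\). Applying that case in each coordinate gives error at most \((1+2e^{-\omega/3})^p-1\). ∎

**Proof of Theorem 2.** The number of readings is \(J^2+(p+1)JN\), which satisfies the stated bound.

In the rest of the proof, generic constants do not depend on \(L_0\). Call a factor *negligible* if it is at most \(C\omega^Ce^{CR+CL^2}\). We have
\[
R=\min(\omega/L_0,R_0),\qquad s^2=L^2/\omega=\max(L_0^2/\omega,\ \omega/R_0^2).
\]
Take \(L_0\) large, then \(\omega/R_0^2\) small and \(R_0\) large. We may then assume that each negligible factor below is at most \(e^{\omega/100}\) and that \(R\) is as large as needed. With \(R_1=R/(20p)\), we may also assume
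\[
s^2\le1/4,\qquad R_1^2\ge8\omega,\qquad R_1\ge16\sqrt p\,L. \tag{5}
\]

Integration by parts in the Fourier representation of \(\phi\) gives \(|\phi(x+iy)|\le C_je^{C|y|}\langle x\rangle^{-j}\) for every \(j\). Convolution, Cauchy's estimate and the inequality \(\langle x+y\rangle\le\langle x\rangle\langle y\rangle\) show that \(\rho\) is entire and
\[
|\rho(y+z)|+|\nabla\rho(y+z)|\le Ce^{C|z|}\langle y\rangle^{-m},\qquad y\in\mathbb R^p,\ z\in\mathbb C^p. \tag{6}
\]

*Part 1: the proposal.* By (2), \(\nu\) is injective. For \(|x|\le5pR_0\), the map \(u\mapsto u-\nu(u)+x\) is a contraction of \(\{|u|\le7pR_0\}\). So \(h=\nu^{-1}\) is holomorphic on \(\{|x|<5pR_0\}\) and real at real points, with
\[
\|Dh\|\le(1-\gamma/10)^{-1}\le\sqrt{1+\gamma}.
\]
Cauchy's estimate bounds its second derivatives by \(C/R_0\) on \(\{|x|\le4pR_0\}\).

Write \(Z=\nu(u_0)+G\). If \(|G|\le R_1\), then \(|Z|\le3R_0\) and \(|h(Z)|\le2R_0\). Each average \(Y(u)\) is within one of \(\nu(u)\), except with probability \(Ce^{-\omega/4}\). When it is, an iteration of Step 3 takes distance \(x\) from \(h(Z)\) to distance at most \(x/10+1\). Since \(J\ge\log R_0\), the event
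\[
\mathcal E=\{|G|\le R_1,\ |\hat u-h(Z)|\le2\}
\]
has probability at least \(1-e^{-\omega/5}\).

In Parts 2–4 we condition on \((Z,\hat u)\) and assume \(\mathcal E\). Write \(E^*\) and \(P^*\) for conditional expectation and probability, and put
\[
\Lambda(y)=\langle y-h(Z)\rangle^{-m},\qquad q(y\mid Z)=E_W\big[\rho\{y-h(Z+iW)\};\ |W|\le R_1\big].
\]
The function \(q\) does not depend on \(\hat u\), and \(|q|\le C\Lambda\) by (6).

*Part 2: the mean of \(\hat q\).* We show that
\[
|E^*\hat q(y)-q(y\mid Z)|\le e^{-\omega/4}\Lambda(y). \tag{7}
\]
Let \(f_y(u)=\rho(y-u)-\rho(y-\hat u)\). By (6), \(|f_y|\le Ce^{CR}\Lambda(y)\) on the complex ball of radius \(2pR\) about \(\hat u\).

Fix \(u\in\mathcal U\). The function \(t\mapsto\nu(u+te_l)-Z\) is holomorphic and bounded by \(CR\) for \(|t|\le R\). Apply Lemma 2(b) in one dimension, and differentiate at \(z=0\) using Cauchy's estimate. This shows that the \(l\)th column of \(\hat D\) has mean \(\partial_l\nu(u)+O(e^{-\omega/3})\). Given \(u\), the columns are independent of each other and of \(Y(u)\). Hence Lemma 2(a) gives
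\[
E^*\{wf_y(u)\}=\int_{\mathcal U}k_1\{\nu(u)-Z\}\,\{\det D\nu(u)+O(e^{-\omega/3})\}\,f_y(u)\,du .
\]
The remainder contributes a negligible multiple of \(e^{-\omega/3}\Lambda(y)\). Since \(\det D\nu>0\), the main term equals
\[
E_W\int_{\nu(\mathcal U)-Z}k(x-iW)\,f_y\{\nu^{-1}(Z+x)\}\,dx .
\]

The map \(x\mapsto h(Z+x)\) takes the polydisc of radius \(R\) into the complex ball of radius \(2pR\) about \(\hat u\). In particular, the domain of integration contains \([-R,R]^p\). Its volume is at most \(CR^p\). There are three contributions.

- For \(|W|\le R_1\), Lemma 2(b) shows that the cube contributes \(f_y\{h(Z+iW)\}\), up to a negligible multiple of \(e^{-\omega/3}\Lambda(y)\).
- For \(|W|\le R_1\) and \(x\) outside the cube, the exponent in (4) is at most \(\omega(1/10+1/800-1/2)<-\omega/3\).
- For \(|W|>R_1\), that exponent is at most \(|W|^2/4\) by (5), and \(E(e^{|W|^2/4};|W|>R_1)\le Ce^{-R_1^2/8}\le Ce^{-\omega}\).

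Adding \(\rho(y-\hat u)\), and using \(P(|W|>R_1)\le Ce^{-2\omega}\), proves (7).

*Part 3: positivity of \(q\).* Put \(H=Dh(Z)\). For \(|W|\le R_1\),
\[
|h(Z+iW)-h(Z)-iHW|\le C|W|^2/R\le C|W| .
\]
By (6), it follows that
\[
q(y\mid Z)=E_W\rho\{y-h(Z)-iHW\}+O(R^{-1})\Lambda(y).
\]
Taking Fourier transforms shows that the expectation is the density, at \(y-h(Z)\), of \(\gamma\zeta\) plus an independent \(N(0,(1+\gamma)I-HH^T)\) vector. This covariance lies between \(0\) and \(2I\), and the density of \(\gamma\zeta\) is at least \(c\langle\cdot\rangle^{-m}\). For large \(R\) we therefore have
\[
q(y\mid Z)\ge c_1\Lambda(y), \tag{8}
\]
where \(c_1>0\) depends only on \(p\) and \(\gamma\).

*Part 4: the negative part of \(\hat q\).* Let \(\xi\) be the largest norm among the \(p+1\) errors \(Y-\nu\) in one repetition of Step 4. Each of its moments is bounded, and \(P^*(\xi>1)\le Ce^{-\omega/4}\). The quantities \(\langle\nu(u)-Z\rangle\) and \(\langle u-\hat u\rangle\) are comparable. Lemma 2(a) and (6) therefore give
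\[
|k_{1+1/J}\{Y(u)-Z\}|\le e^{C_jL^2}\langle u-\hat u\rangle^{-j}\langle\xi\rangle^j,\qquad|\det\hat D|\le e^{CL^2}\langle u-\hat u\rangle^p\langle\xi\rangle^p,
\]
\[
|f_y(u)|/r_n(u)\le C\langle u-\hat u\rangle^{m+p+1}\Lambda(y).
\]
Taking \(j=m+2p+1\) yields \(|wf_y(u)|\le e^{C_0L^2}\langle\xi\rangle^C\Lambda(y)\).

Replace by zero every summand of \(\hat q(y)\) with \(\xi>1\). By Cauchy–Schwarz, this changes the mean by a negligible multiple of \(e^{-\omega/8}\Lambda(y)\). By (7) and (8), the new mean is at least \(c_1\Lambda(y)/2\). Hoeffding's inequality now gives
\[
P^*\{\hat q(y)<0\}\le\exp(-cNe^{-2C_0L^2})+CNe^{-\omega/4}.
\]
Choose \(C_1\) so that the first term is at most \(e^{-\omega}\). This choice does not depend on \(L_0\), so \(N\) is negligible. Also \(E^*\hat q(y)^2\le Ce^{2C_0L^2}\Lambda(y)^2\). Another use of Cauchy–Schwarz gives
\[
E^*\hat q_-(y)\le e^{-\omega/10}\Lambda(y).
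\]
Since \(\int\hat q=1\) and \(\int\Lambda\le C\), (3) and (7) show that the conditional density of \(V\) is within \(Ce^{-\omega/10}\) of \(q(\cdot\mid Z)\) in \(L^1\).

*Part 5: averaging over the data.* By Parts 1 and 4, the density of \(V\) is within \(Ce^{-\omega/10}\) in \(L^1\) of
\[
E\big[\rho\{y-h(\nu(u_0)+G+iW)\};\ |G|\le R_1,\ |W|\le R_1\big].
\]
Restricting further to \(|G+iW|\le R_1\) changes this by at most \(Ce^{CR-R_1^2/4}\le e^{-\omega}\) in \(L^1\). The restricted law of \(G+iW\) is invariant under multiplication by \(e^{it}\). By the mean value property, the restricted expectation equals
\[
\rho(y-u_0)\,P(|G+iW|\le R_1).
\]
The probability is at least \(1-Ce^{-2\omega}\), which completes the proof. ∎

**Proof of Theorem 1.** Step 1 uses a bounded number of data sets. By Hoeffding's inequality, all its frequency vectors are within \(\epsilon_0^2\) of their means, except with probability \(Ce^{-cn}\). On this event, Cauchy's estimates and Assumption 3 give
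\[
|\tilde\theta-\theta_0|+|\tilde\mu-\mu(\tilde\theta)|+\|\tilde D-D\mu(\tilde\theta)\|\le C'\epsilon_0,
\]
where constants \(C'\) do not depend on \(r\) or \(\epsilon_0\). The eigenvalues of \(I_S\) are bounded away from zero and infinity. Hence \(\|\tilde I-I_S(\theta_0)\|\le C'\epsilon_0\), and (b) follows for small \(\gamma\), \(\epsilon_0\) and \(\omega/n\).

Condition on such an outcome of Step 1, which fixes \(\Gamma\). From (1), for \(|u|<10pr\sqrt n\),
\[
\|D\nu(u)-I\|\le C'(r+\epsilon_0),\qquad|\nu(0)|+|u_0|\le C'\epsilon_0\sqrt n .
\]
Choose \(r\) small, and then \(\epsilon_0\) small. Then \(\nu\) is holomorphic on this ball and (2) holds. Moreover, every corresponding real \(\theta\) lies within \(1/(2A)\) of \(\mathcal P\) and satisfies \((1+\gamma/2)\mu_j(\theta)\le(1+\gamma)\tilde\mu_j\).

With an unlimited supply of observations, the Poissonized counts are independent Poisson\((n_1\mu_j(\theta))\) variables. The actual supply runs out with probability at most \(Ce^{-cn}\). By Lemma 1, \(\Xi\) is therefore within \(Ce^{-cn}\) of
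\[
N\{n_1\mu(\theta),\ (1+\gamma)n_1\tilde\Sigma\}. \tag{9}
\]
Under (9), the reading is exactly \(N(\nu(u),I)\).

If \(\omega/n\) is small and \(n\) is large, at most \(e^\omega\) readings are used, including \(Z\). Couple them successively with exact Gaussian readings. Since \(\Gamma^{-1}(T-\theta_0)=V-u_0\), Theorem 2 bounds the distance in (a) by \(Ce^{-\omega/10}+Ce^{\omega-cn}\). Running the algorithm with \(11\omega\) in place of \(\omega\), and adjusting the constants, proves the theorem. ∎

**Preliminaries for the lower bounds.** Translate the parameter so that \([-2a_0,2a_0]^p\subset\mathcal P\) for some \(a_0>0\). Let \(Q^b_\vartheta\) be the law of the experiment when the data come from \(M_\vartheta\) and the simulator is \(M^b\). Thus \(P_{M^b,\theta}=Q^b_{\theta+b(\theta)e_1}\).

One simulation at \(\theta\) has Kullback–Leibler divergence at most \(Cb(\theta)^2\) between \(M\) and \(M^b\). Condition on the data, and let \(\theta^{(i)}\) be the simulation points. By the chain rule and Pinsker's inequality, the total variation distance between the two simulation records is at most
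\[
C\Big\{E^0\sum_ib(\theta^{(i)})^2\Big\}^{1/2}, \tag{10}
\]
where \(E^0\) refers to the simulator \(M\).

**LEMMA 3:** Let \(U\) be accurate at \(M^b\in\mathcal N(M)\), let \(\theta\in[-a_0,a_0]^p\), and let \(0<\epsilon\le n^{-1/2}\). For large \(n\), the average of
\[
Q^b_{(t,\theta_2,\dots,\theta_p)}(t-\epsilon\le U<t)
\]
over \(|t-\theta_1|\le(K+1)/\sqrt n\) is at least \(c_2\epsilon\sqrt n\), where \(c_2>0\) does not depend on \(b\), \(\theta\) or \(\epsilon\).

*Proof.* Put \(\vartheta=\theta+b(\theta)e_1\). By accuracy and Chebyshev's inequality, the event
\[
\{|U-\theta_1|\le K/\sqrt n,\ \ |S_n-n\mu(\vartheta)|\le2\sqrt n\}
\]
has \(Q^b_\vartheta\)-probability at least \(1/4\). The log likelihood ratio of \(\vartheta'=(t,\theta_2,\dots,\theta_p)\) to \(\vartheta\) is
\[
\sum_j\{S_{n,j}-n\mu_j(\vartheta)\}\log\frac{\mu_j(\vartheta')}{\mu_j(\vartheta)}-n\,\mathrm{KL}\{\mu(\vartheta),\mu(\vartheta')\}.
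\]
It is bounded on this event because \(|\vartheta'-\vartheta|\le C/\sqrt n\). On the same event, the values \(t\in(U,U+\epsilon]\) all lie in the averaging window. A change of measure and Fubini's theorem finish the proof. ∎

**Proof of Theorem 3.** (a) Put \(l=\lceil\log B\rceil\le n\) and \(\Omega=C_2\sqrt{nl}\), where \(C_2\) is large. Take
\[
b(\theta)=\epsilon\cos(\Omega\theta_2),\qquad\epsilon=n^{-1/2}e^{-\Omega}.
\]
Then \(M^b\in\mathcal N(M)\). Set all coordinates after the second to zero, and omit them from the notation. For \(|t|\le(K+1)/\sqrt n\), define
\[
f(\lambda)=Q^b_{(t,\lambda)}(U\ge t)-Q^0_{(t,\lambda)}(U\ge t)=\sum_{x_1,\dots,x_n}a(x)\prod_{i=1}^n\mu_{x_i}(t,\lambda).
\]
Here \(a(x)\) is the difference of the conditional probabilities given the data \(x\). By (10), \(|a(x)|\le C\epsilon\sqrt{nB}\).

In a fixed complex neighborhood of \([-a_0,a_0]\), we have \(\operatorname{Re}\mu_j\ge1/A\) and \(\sum_j\mu_j=1\). Hence
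\[
\sum_j|\mu_j|\le\sum_j\Big\{\operatorname{Re}\mu_j+\frac{(\operatorname{Im}\mu_j)^2}{2\operatorname{Re}\mu_j}\Big\}\le1+C(\operatorname{Im}\lambda)^2 ,
\]
and so \(|f(\lambda)|\le C\epsilon\sqrt{nB}\exp\{Cn(\operatorname{Im}\lambda)^2\}\). Apply Cauchy's estimate with radius \(c\sqrt{l/n}\), and use \(B\le e^l\). This gives
\[
|f^{(2l)}(\lambda)|/(2l)!\le\epsilon\sqrt n\,(C\sqrt{n/l})^{2l},\qquad\lambda\in[-a_0,a_0]. \tag{11}
\]

Consider the \(2l\) points \(\lambda_j=(j-\tfrac12)\pi/\Omega\), for \(1-l\le j\le l\). They satisfy \(|\lambda_j|\le l\pi/\Omega\le a_0\). At these points \(b=0\), so both terms of \(f\) are coverage probabilities and \(|f(\lambda_j)|\le2\Delta\). Their Lagrange weights at zero have absolute values
\[
\frac{\prod_{i\ne j}|i-\frac12|}{(l+j-1)!\,(l-j)!}\le\frac{(l!)^2/2}{l!\,(l-1)!}=\frac l2 .
\]
The Lagrange remainder formula and (11) therefore give
\[
|f(0)|\le2l^2\Delta+\epsilon\sqrt n\,(C/C_2)^{2l}.
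\]

At \(\lambda=0\) we have \(b=\epsilon\), so \(Q^b_{(t,0)}\) is the law under \(M^b\) with \(\theta_1=t-\epsilon\). Consequently
\[
Q^b_{(t,0)}(t-\epsilon\le U<t)=Q^b_{(t,0)}(U\ge t-\epsilon)-Q^0_{(t,0)}(U\ge t)-f(0)\le2\Delta+|f(0)| .
\]
Averaging over \(t\) and applying Lemma 3,
\[
c_2\epsilon\sqrt n\le4l^2\Delta+\epsilon\sqrt n\,(C/C_2)^{2l}.
\]
For large \(C_2\), this yields \(\Delta\ge c_2e^{-\Omega}/(8l^2)\), which proves (a).

(b) Take \(l=n\), and replace \(Q^0_{(t,\lambda)}(U\ge t)\) by \(\alpha\) throughout. Now \(f\) is a polynomial of degree at most \(n<2l\), so the interpolation remainder vanishes. The same argument gives \(\Delta\ge e^{-Cn}\). It involves only the model \(M^b\) and does not use the budget. ∎

**Proof of Corollary 2.** Apply Theorem 1 with \(\omega=c_0\sqrt{n\min(\log B,n)}\). The required budget is at most \(Cn(\log B)B^{Cc_0^2}\). This is at most \(B\) for small \(c_0\) and large \(n\), because \(n\le B^{1/(1+\sigma)}\). The limit \(H_{e_1}^{-1}(\alpha)\) is accurate for large \(K\) and has coverage error at most \(e^{-\omega}\). For the other inequality, apply both parts of Theorem 3 at an affine model. ∎

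**Proof of Theorem 4.** (a) Put \(\Omega=C_3B^{1/p}\) and \(\epsilon=n^{-1/2}e^{-p\Omega}\). For \(z\in\mathbb R^p\), let
\[
b_z(\theta)=\epsilon\prod_{j=1}^p\frac{\sin\Omega(\theta_j-z_j)}{\Omega(\theta_j-z_j)} .
\]
Then \(M^{b_z}\in\mathcal N(M)\), \(b_z(z)=\epsilon\), and \(\int b_z(\theta)^2dz=\epsilon^2(\pi/\Omega)^p\).

Let \(v(z)\) be the bound (10) for \(b_z\). Because the design is data-free, \(v(z)\) does not depend on the data, and
\[
\int v(z)^2dz\le C\epsilon^2nB\,\Omega^{-p}.
\]
For \(z=\vartheta-\epsilon e_1\), we have \(Q^{b_z}_\vartheta=P_{M^{b_z},z}\). If \(z\) and \(\vartheta\) lie in \(\mathcal P\), it follows that
\[
Q^0_\vartheta(\vartheta_1-\epsilon\le U<\vartheta_1)\le Q^{b_z}_\vartheta(U\ge z_1)+v(z)-Q^0_\vartheta(U\ge\vartheta_1)\le2\Delta+v(z).
\]

Choose \(\theta\) uniformly in \([-a_0,a_0]^p\), and then \(t\) uniformly in the window of Lemma 3. The point \(\vartheta=(t,\theta_2,\dots,\theta_p)\) has density at most \((2a_0)^{-p}\). Lemma 3 with \(b=0\), and Cauchy–Schwarz, give
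\[
c_2\epsilon\sqrt n\le2\Delta+C\epsilon\sqrt n\,C_3^{-p/2}.
\]
For large \(C_3\), we obtain \(\Delta\ge c_2e^{-p\Omega}/4\).

(b) The simulations in Step 1 are already data-free. We build each later simulated reading from data-free simulations. Cover \(\mathcal P_{2A}\) by finitely many small cubes. On each cube, take the tensor grid of Chebyshev zeros with \(l=\lceil C_4\omega\rceil\) nodes per axis.

By discrete orthogonality of the Chebyshev polynomials, the squared Lagrange weights at any point of the cube sum to at most \(2^p\). If the cubes are small, a Taylor polynomial of degree less than \(l\) approximates \(\mu\) within \(C2^{-l}\). The interpolation error for \(n_1\mu\) is therefore at most \(Cn\,l^{p/2}2^{-l}\), which is at most \(e^{-2\omega}\) for large \(C_4\).

Simulate one data set at every node, Poissonize it, and apply Lemma 1 with \(\tau^2=2n\). Up to total variation error \(C\omega^pe^{-cn}\), interpolation at \(\theta\) then gives a normal vector with known covariance at most \(2^{p+1}nI\). Its mean is within \(e^{-2\omega}\) of \(n_1\mu(\theta)\). Averaging a bounded number of independent copies and adding Gaussian noise produces the covariance in (9).

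Each reading thus costs \(C\omega^p\) data sets, all simulated in advance, and has total variation error at most \(Ce^{-2\omega}+C\omega^pe^{-cn}\). Use separate simulations for each reading. The coupling in the proof of Theorem 1 then gives the result. ∎
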